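# AN ACCELERATED DIMENSION-FREE LOCAL RATE FOR CONSTRAINED MINIMAX PROBLEMS UNDER THE MANGASARIAN–FROMOVITZ AND QUADRATIC GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the number of evaluations needed to minimize $f_0(x)$ subject to $f(x)\le 0$, when $f_0$ and $f$ are maxima of finitely many smooth functions on $R^N$ or on a real Hilbert space. One *evaluation* returns the values and gradients of all these functions at one point.

Our starting point is the quadratic approximation method of [Kiwiel 1981]. Theorem 6.4 of that paper gives a linear rate for convex problems with a Slater point, provided that the Hessians of the Lagrangian are positive definite and some iterate is feasible. The resulting iteration bound is proportional to the condition number of the problem. It also deteriorates with the weight of the objective in the multipliers.

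We add a trial step to the method and obtain a better rate from weaker hypotheses. Convexity, positive definiteness and feasibility of an iterate are all dropped. We assume that the data are twice continuously differentiable near an accumulation point $\hat x$, and that the Mangasarian–Fromovitz and quadratic growth conditions hold there. The algorithm has a small parameter $\delta$, and a parameter $\Gamma$ that must exceed certain constants of the problem. Once it is close to $\hat x$, it reaches distance $\varepsilon$ from $\hat x$ within

$$(1+O(\delta))\,\omega(\kappa)\log\frac1\varepsilon+C\quad\text{evaluations},\qquad \omega(\kappa)=\Big[\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big]^{-1}\le\frac{\sqrt\kappa}{2}.$$

Here $\kappa\ge2$ is a condition number of the family of Lagrangian Hessians on the null space of the active gradients. Neither $C$ nor the size of the neighbourhood depends on the dimension. If the Hessians are Lipschitz continuous, both are controlled polynomially by the constants of the problem, and a variant with no parameters attains the coefficient $(1+o(1))\omega(\kappa)$. Among methods that work in the span of the observed gradients, this coefficient is optimal already for one strongly convex quadratic.

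Under the same two conditions, [Anitescu 2000] proved linear convergence of a quadratic programming method and showed that no convex augmented Lagrangian need exist. Linear rates under error bounds or Kurdyka–Łojasiewicz inequalities are given in [Drusvyatskiy and Lewis 2018; Nabou and Necoara 2024]. None of these gains the square root. That gain is known for convex problems [Nesterov 2004, para. 2.3; Zhang and Lan 2022]. It also follows from Newton's method with conjugate gradients at nondegenerate solutions with a positive definite reduced Hessian. The superlinear methods of [Hager 1999; Anitescu 2002; Wright 2005; Gebken and Ulbrich 2026] use second or higher derivatives, and a Hessian formed by differences costs $N$ evaluations. To our knowledge, no dimension-free bound of order $\sqrt\kappa\log(1/\varepsilon)$ was known under quadratic growth without convexity. Such a bound is of interest when $N$ is large or infinite.

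The difficulty is that every Lagrangian Hessian may be indefinite, and least squares applied to indefinite equations loses the square root. Our new ingredient is a linear solver that collects directions of unsuitable curvature. They are kept almost conjugate with respect to all the Hessians at once. This bounds their number, and the components of the solution that they exclude can be read off from the data.

Several ideas are borrowed. Simultaneously conjugate vectors are a classical tool for families of quadratic forms; compare [Hestenes and McShane 1940; Agrachev 1990]. Running a convex method until it exhibits bad curvature comes from [Carmon et al. 2017; Royer et al. 2020]. We also use the method of centres of gravity [Levin 1965], rank truncation [Izmailov and Solodov 2004], the equations of one deflation step [Leykin et al. 2006], and symmetrization of secant data [Schnabel 1983].

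The hypotheses are stated in para. 2, the subproblems in para. 3 and the algorithm in para. 4. Global convergence is treated in para. 5 and the rate in para. 6.

The space is denoted $X$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $f^+=\max\{f,0\}$. For a linear map $A$ of finite rank, $A^*$ is its adjoint and $A^\dagger$ its pseudoinverse. The map $A_\tau$ is obtained by setting to zero the singular values not exceeding $\tau$. Constants in $O(\cdot)$ are absolute.

## 2. PROBLEM STATEMENT

The problem is

(2.1) $$\min f_0(x)\ \text{ s.t. } f(x)\le0,\qquad f_0=\max_{i\in I_0}F_i,\quad f=\max_{i\in I_c}F_i .$$

The nonempty sets $I_0$, $I_c$ partition $\{1,\dots,s\}$, and the $F_i:X\to R$ are continuously differentiable. Define the nonnegative gaps

$$a_i(x)=f_0(x)-F_i(x)+f^+(x)\ \ (i\in I_0),\qquad a_i(x)=f^+(x)-F_i(x)\ \ (i\in I_c).$$

We call $x$ *stationary* if some $\lambda$ in the unit simplex satisfies $\sum\lambda_iF_i'(x)=0$ and $\sum\lambda_ia_i(x)=0$. For feasible $x$ these are the Fritz John conditions. For infeasible $x$ they express stationarity of $f$.

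The rate will be studied at a feasible point $\hat x$. Put $\hat f=f_0(\hat x)$ and $\hat I=\{i:a_i(\hat x)=0\}$, and assume:

(A1) The $F_i$ are twice continuously differentiable near $\hat x$.

(A2) Some $v\in X$ has $\langle F_i'(\hat x),v\rangle<0$ for all $i\in\hat I\cap I_c$.

(A3) For some $\mu>0$, all feasible $x$ near $\hat x$ satisfy $f_0(x)\ge\hat f+\frac\mu2|x-\hat x|^2$.

Let $\hat Gd=(\langle F_i'(\hat x),d\rangle)_{i\in\hat I}$ and

$$T=\ker\hat G,\qquad Z=\ker \hat G^*,\qquad H(\nu)=\sum_{i\in\hat I}\nu_iF_i''(\hat x),\qquad \Lambda=\Big\{\lambda\in Z:\lambda\ge0,\ \sum_{i\in\hat I\cap I_0}\lambda_i=1\Big\}.$$

We call $\kappa\ge2$ a *condition number* at $\hat x$ if there is a nonempty compact convex set $K\subset Z$ with

(2.2) $$|d|^2\le\max_{\nu\in K}\langle d,H(\nu)d\rangle\le\kappa|d|^2\qquad\text{for all } d\in T .$$

Our results hold for every such $\kappa$. If a single $H(\lambda)$, $\lambda\in\Lambda$, is positive definite on $T$, then $K$ may be a point. In general we have the following.

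**LEMMA 2.1**

Under (A1)–(A3), $\Lambda$ is nonempty and compact. Moreover, (2.2) holds with $K=\Lambda/\mu$ and $\kappa=\max\{2,M/\mu\}$, where $M$ is any upper bound for $\langle d,H(\lambda)d\rangle$ over $\lambda\in\Lambda$ and unit $d\in T$.

*Proof:* This is the usual second-order argument. For $d\in T$, minimize $\sigma$ over $(z,\sigma)$ subject to

$$\langle F_i'(\hat x),z\rangle+\langle d,F_i''(\hat x)d\rangle\le\begin{cases}\sigma,&i\in\hat I\cap I_0,\\0,&i\in\hat I\cap I_c.\end{cases}$$

This linear program is feasible by (A2). For feasible $(z,\sigma)$, the point $\hat x+td+\frac12t^2z$ has violation $o(t^2)$ and objective at most $\hat f+\frac12\sigma t^2+o(t^2)$. A displacement of size $o(t^2)$ along $v$ makes it feasible, so (A3) gives $\sigma\ge\mu|d|^2$. By duality, $\Lambda\ne\emptyset$ and $\max_{\lambda\in\Lambda}\langle d,H(\lambda)d\rangle\ge\mu|d|^2$. Boundedness of $\Lambda$ follows from (A2). ∎

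The maximum in (2.2) cannot be dispensed with. In polar coordinates on $R^2$, take $F_j=\frac12|x|^2\cos(2\varphi-2\pi j/3)$, $j=1,2,3$, as the pieces of $f_0$, and let $f\equiv-1$. Then $f_0\ge\frac14|x|^2$, yet every $H(\nu)$ has zero trace.

The function $\omega$ of para. 1 is increasing. For $\kappa\ge2$ its logarithmic derivative $\kappa\omega'/\omega$ equals $\omega\sqrt\kappa/(\kappa-1)\le1$. Hence

(2.3) $$\tfrac12<\omega(\kappa)\le\tfrac12\sqrt\kappa,\qquad\omega(t\kappa)\le t\,\omega(\kappa)\qquad(\kappa\ge2,\ t\ge1).$$

## 3. DIRECTION FINDING PROBLEMS

The first direction is that of [Kiwiel 1981], with the unit matrix and all indices retained. Let $\lambda$ attain the minimum over the unit simplex in

(3.1) $$\theta(x)=\min_\lambda\Big\{\sum\lambda_ia_i(x)+\tfrac12\Big|\sum\lambda_iF_i'(x)\Big|^2\Big\},$$

and put $p(x)=-\sum\lambda_iF_i'(x)$. The function $\theta$ is continuous and vanishes exactly at the stationary points. The optimality conditions of (3.1) give

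(3.2) $$\langle F_i'(x),p(x)\rangle\le a_i(x)-\theta(x)\quad\text{for all }i,\qquad|p(x)|^2\le2\theta(x).$$

The second direction depends on parameters $\delta\in(0,\frac18]$ and $\Gamma\ge\max\{s,1/\delta\}$. Set

(3.3) $$\tau=\frac1{2\Gamma},\quad L=\Gamma^2,\quad\bar t=\Big\lceil\frac{20s}{\delta}\log^2L\Big\rceil,\quad J=\Big\lceil\frac{\bar t}\delta\Big\rceil,\quad\ell=\frac s\delta J\log L,\quad\eta=\exp(-\ell).$$

Then $L\ge64$, $\bar t\le L^4$ and $\ell=O(s^2\delta^{-3}\log^3\Gamma)$.

**Corrections.** Given a nonstationary point $x$, let $I=\{i:a_i(x)\le\tau\}$. Let $G(y)$ be the Jacobian of $F_I=(F_i)_{i\in I}$ at $y$. Let $\chi\in R^I$ be the indicator vector of $I\cap I_0$, and $\Pi$ the orthogonal projector onto $\chi^\perp$. Define

$$\Psi(y)=y-\big((\Pi G(y))_\tau\big)^\dagger\,\Pi F_I(y).$$

Define also $R(y)=y+q$, where $q$ is the shortest vector, if any, with

(3.4) $$F_i(y)+\langle F_i'(y),q\rangle\le-f^+(y),\qquad i\in I_c .$$

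**Tangential equations.** Put $\tilde x=\Psi(x)$ and $Y=\ker G(\tilde x)_\tau$, and let $P_Y$ be the orthogonal projector onto $Y$. Let $u_1,\dots,u_r$ be an orthonormal basis of $\ker (G(\tilde x)_\tau)^*$. For $l=1,\dots,r$ and unit $y\in Y$ define

(3.5) $$b_l=-P_YG(\tilde x)^*u_l,\qquad D_l(y)=P_Y\frac{[G(\tilde x+\theta(x)y)-G(\tilde x)]^*u_l}{\theta(x)} .$$

We shall solve approximately the overdetermined system

(3.6) $$Q_ld=b_l,\qquad l=1,\dots,r,\quad d\in Y,$$

where the $Q_l$ are self-adjoint operators that imitate the $D_l$. They are accessed only through *products* $y\mapsto(Q_1y,\dots,Q_ry)$, formed as follows.

We store orthonormal vectors $y_1,\dots,y_{j-1}$ and their images $Q_ly_i$. Products with vectors in their span are found by linearity. For any other vector, let $y_j$ be its normalized component orthogonal to that span, and define

(3.7) $$Q_ly_j=D_l(y_j)+\sum_{i<j}\big(\langle Q_ly_i,y_j\rangle-\langle D_l(y_j),y_i\rangle\big)y_i .$$

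A product thus costs at most one evaluation. We write $Q(\nu)=\sum\nu_lQ_l$ and $b(\nu)=\sum\nu_lb_l$.

**Runs.** A *run* receives a self-adjoint operator $B$, a vector $w$, a tolerance $\rho\le\frac12$ and an interval $[\beta_1,\beta_2]$ with $\beta_1\ge\frac34$ and $\beta_2\ge2\beta_1$. It sets $j=\lceil\omega(\beta_2/\beta_1)\log(2/\rho)\rceil$ and forms $\mathcal K_{j+1}=\operatorname{span}\{w,Bw,\dots,B^jw\}$.

If some unit $v\in\mathcal K_{j+1}$ has $\langle v,Bv\rangle\notin[\beta_1,\beta_2]$, the run returns $v$, called a *witness*. Otherwise it returns a minimizer $z$ of $|w-Bz|$ over $\mathcal K_j$.

**The solver.** The solver keeps an approximation $d$, initially $0$, and a list of witnesses $v_1,\dots,v_t$, initially empty. Put $c_j=(\langle v_j,Q_lv_j\rangle)_{l\le r}\in R^r$. It repeats the following *round*.

(S1) Let $\kappa_t$ be the least of the numbers $2(1+\delta)^i$, $i=0,1,\dots$, for which some $\nu$ satisfies $|\nu|_\infty\le L$ and $1-\delta\le\langle\nu,c_j\rangle\le\kappa_t$ for all $j\le t$. Give up if no such number is at most $2L$, if $t=\bar t$, or if $r=0$. Otherwise let $\nu$ be the centre of gravity of
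$$\Omega_t=\{\nu:\ |\nu|_\infty\le2L,\ \ 1-2\delta\le\langle\nu,c_j\rangle\le(1+\delta)\kappa_t\ \ (j\le t)\}.$$

(S2) Let $Ay=(\langle Q_lv_j,y\rangle)_{l\le r,\,j\le t}$ and $\gamma=L^{-6}$. Let $P$ be the orthogonal projector of $Y$ onto $W=\ker A_\gamma$, and put
$$d'=d+(A_\gamma)^\dagger\big(\langle v_j,b_l-Q_ld\rangle\big)_{l,j}.$$
All runs in this round use the operator $B=PQ(\nu)|_W$ and the interval $[1-2\delta,(1+\delta)\kappa_t]$.

(S3) Make a run with $w=P(b(\nu)-Q(\nu)d')$ and tolerance $L^{-6-s/\delta}$. If it returns $z$, put $d''=d'+z$.

(S4) For each $l$, make a run with $w_l=P(b_l-Q_ld'')$ and tolerance $L^{-3}$.

As soon as a run returns a witness, the round ends, the witness joins the list, and $d$ is unchanged. If no witness appears, the round is *successful* and $d''$ replaces $d$. The solver returns $d$ after $J$ successful rounds.

Whatever the data, there are at most $J+\bar t$ rounds and $\kappa_t\le2L$. Hence the number of products is at most $\Gamma^{O(1)}$.

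## 4. ALGORITHM

*Step 0.* Choose $x^0\in X$, $\delta$ and $\Gamma$. Set $k=0$.

*Step 1.* Compute $\theta_k=\theta(x^k)$ and $p^k=p(x^k)$. If $\theta_k=0$, stop.

*Step 2.* Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ for which $\bar x^k=x^k+\alpha_kp^k$ satisfies

(4.1) $$\max\{f_0(\bar x^k)-f_0(x^k),\,f(\bar x^k)\}\le f^+(x^k)-\tfrac12\alpha_k\theta_k .$$

*Step 3.* With $x=x^k$, apply the solver to (3.6) to obtain $d$, and put $z^k=R(\Psi(\tilde x+d))$. If the solver gives up or (3.4) is inconsistent, put $z^k=\bar x^k$.

*Step 4.* Let $x^{k+1}$ be whichever of $\bar x^k$, $z^k$ has the smaller value of $f^+$. Break a tie by the value of $f_0$. Increase $k$ by one and return to Step 1.

By (4.1), the violation decreases as long as it is positive. Once an iterate is feasible, all later iterates are feasible and $f_0$ decreases. Auxiliary evaluations may take place at infeasible points.

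The runs in (S4) serve only as a test. A small residual in (S3) does not imply a small error, since $B$ may have a kernel that $w$ does not excite. The short runs either rule this out or produce a witness.

We work in exact arithmetic and count only evaluations. In particular, the cost of finding centres of gravity of polytopes, whose dimension is at most $s$, is not counted.

## 5. CONVERGENCE

As in [Kiwiel 1981], we assume from now on that the algorithm does not stop at a stationary point. The added step leaves the global convergence theorem intact.

**THEOREM 5.1**

Step 2 is well defined, and every accumulation point of $\{x^k\}$ is stationary. This remains true if $\delta$ and $\Gamma$ vary with $k$.

*Proof:* For $\alpha\in[0,1]$ and $p=p(x)$, (3.2) gives

(5.1) $$\max\{f_0(x+\alpha p)-f_0(x),f(x+\alpha p)\}-f^+(x)\le-\alpha\theta(x)+\alpha|p|\max_i\sup_{0\le t\le\alpha}|F_i'(x+tp)-F_i'(x)| .$$

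Indeed, the left side equals $\max_i\{F_i(x+\alpha p)-F_i(x)-a_i(x)\}$. So Step 2 terminates, and $\alpha_k\theta_k$ is bounded away from zero while $x^k$ is near a given nonstationary point.

Let $\Phi=f_0$ if some iterate is feasible, and $\Phi=f$ otherwise. By Step 4, $\Phi(x^{k+1})\le\Phi(x^k)-\frac12\alpha_k\theta_k$ for all large $k$. If there is an accumulation point, then $\Phi(x^k)$ converges, so $\alpha_k\theta_k\to0$. That point must therefore be stationary. ∎

## 6. RATE OF CONVERGENCE

We first analyze the solver for fixed self-adjoint operators $Q_1,\dots,Q_r$ on $Y$, with $1\le r\le s$. Suppose there are a number $\tilde\kappa\in[2,L]$, a nonempty compact convex set $\tilde K\subset\{\nu\in R^r:|\nu|\le L\}$, a vector $d^*\in Y$ and a number $\zeta\ge0$ such that

(6.1) $$\sum_l|Q_ly|^2\le L^2|y|^2,\qquad|y|^2\le\max_{\nu\in\tilde K}\langle y,Q(\nu)y\rangle\le\tilde\kappa|y|^2\qquad(y\in Y),$$

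(6.2) $$\sum_l|b_l-Q_ld^*|^2\le\zeta^2 .$$

**LEMMA 6.1**

A run uses at most $2+\omega(\beta_2/\beta_1)\log(2/\rho)$ products. If it returns no witness, then $|w-Bz|\le\rho|w|$ and $|z|\le2|w|$.

*Proof:* It suffices to apply $B$ to a basis of $\mathcal K_{j+1}$, which gives the count. If there is no witness, the compression $B'$ of $B$ to $\mathcal K_{j+1}$ has its spectrum in $[\beta_1,\beta_2]$. Also $\pi(B)w=\pi(B')w$ for polynomials $\pi$ of degree at most $j$.

The Chebyshev polynomial for this interval, normalized by $\pi(0)=1$, is bounded there by $2\exp(-j/\omega(\beta_2/\beta_1))\le\rho$. This proves the residual bound. Finally, $|z|\le|Bz|/\beta_1\le\frac43(1+\rho)|w|\le2|w|$. ∎

The next lemma takes the place of convexity.

**LEMMA 6.2**

Under (6.1), the solver always has $\kappa_t\le(1+\delta)\tilde\kappa$ and $t<\bar t$. In particular, it never gives up.

*Proof:* Consider a list of length $t$, $1\le t\le\bar t$. Each witness $v_j$ lies in the space $W$ of the round that produced it, and $|Ay|\le\gamma|y|$ on that space. Hence

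$$|\langle v_i,Q(\nu)v_j\rangle|\le L\gamma\qquad(i\ne j,\ \nu\in\tilde K).$$

Let $\sigma_1,\dots,\sigma_t\ge0$ have sum one. The average of $|\sum\pm\sqrt{\sigma_j}\,v_j|^2$ over all signs equals one. So for some choice of signs, $y=\sum\pm\sqrt{\sigma_j}\,v_j$ has $|y|\ge1$. By (6.1),

$$1\le\max_{\nu\in\tilde K}\langle y,Q(\nu)y\rangle\le\max_{\nu\in\tilde K}\sum_j\sigma_j\langle\nu,c_j\rangle+L\gamma t ,$$

and $L\gamma t\le L^{-1}\le\delta$. Since $\sigma$ was arbitrary, the minimax theorem provides a single $\nu\in\tilde K$ with $\langle\nu,c_j\rangle\ge1-\delta$ for all $j$. By (6.1) it also satisfies $\langle\nu,c_j\rangle\le\tilde\kappa$. Therefore $\kappa_t\le(1+\delta)\tilde\kappa\le2L$. The same bound holds for $\kappa_0=2$.

The sequence $\kappa_t$ is nondecreasing, and it takes at most $2+\log L/\log(1+\delta)\le2\delta^{-1}\log L$ values. We bound the number of $t$ that share one value.

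As $|c_j|\le L$, the set $\Omega_t$ contains a ball of radius $\delta/L\ge L^{-2}$ about any $\nu$ satisfying the inequalities that define $\kappa_t$. Thus it contains a cube of side $2L^{-5/2}$, and it lies in a cube of side $4L$. The volumes of any two of these sets therefore have ratio at most $L^{4r}$.

If $\kappa_{t+1}=\kappa_t$, then $\Omega_{t+1}$ is a convex subset of $\Omega_t$. By the definition of a witness, it omits the centre of gravity of $\Omega_t$. A half-space bounded by a hyperplane through the centre of gravity of a convex body contains at most the fraction $1-\exp(-1)$ of its volume [Grünbaum 1960]. So the volume falls at least by this factor. Consequently at most $1+9r\log L\le10s\log L$ values of $t$ share one $\kappa_t$.

Altogether $t$ takes at most $20s\delta^{-1}\log^2L\le\bar t$ values, starting from $0$. Hence $t<\bar t$. ∎

**LEMMA 6.3**

Under (6.1) and (6.2), the solver uses at most $(1+O(\delta))\,\omega(\tilde\kappa)\,\ell$ products and returns $d$ with

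(6.3) $$|d-d^*|\le\eta|d^*|+2L^{14}\zeta .$$

*Proof:* Consider a successful round and put $e=d^*-d$. The centre of gravity satisfies $|\nu|\le2L\sqrt r\le L^2$, so $\|Q(\nu)\|\le L^3$.

By self-adjointness and (6.2), the vector to which $(A_\gamma)^\dagger$ is applied in (S2) differs from $Ae$ by at most $\sqrt t\,\zeta\le L^2\zeta$. Since $(A_\gamma)^\dagger A$ is the projector onto $W^\perp$,

$$d^*-d'=Pe+n,\qquad|n|\le L^8\zeta .$$

Hence $|w-BPe|\le2L^{11}\zeta$ in (S3). Put $h=Pe-z\in W$, so that $d^*-d''=h+n$. Lemma 6.1 gives

(6.4) $$|Bh|\le L^{-3-s/\delta}|e|+4L^{11}\zeta .$$

We now use (S4) to pass from $Bh$ to $h$. We have $w_l=PQ_lh+n_l$ with $(\sum|n_l|^2)^{1/2}\le2L^9\zeta$. If $z_l$ is the output of the $l$-th run, then

$$\langle h,Q_lh\rangle=\langle Bh,z_l\rangle+\langle h,w_l-Bz_l\rangle-\langle h,n_l\rangle .$$

Suppose $|h|>L^{11}\zeta$. Then $(\sum|w_l|^2)^{1/2}\le2L|h|$. By (6.1) and Lemma 6.1,

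$$\begin{aligned}|h|^2&\le L\Big(\sum_l\langle h,Q_lh\rangle^2\Big)^{1/2}\\&\le L\Big[\big(2|Bh|+L^{-3}|h|\big)2L|h|+2L^9\zeta|h|\Big]\\&\le4L^2|Bh||h|+\frac4L|h|^2 .\end{aligned}$$

So in every case $|h|\le\max\{L^{11}\zeta,\,8L^2|Bh|\}$. With (6.4) and $L\ge64$ this yields

$$|d^*-d''|\le L^{-s/\delta}|d^*-d|+L^{14}\zeta .$$

Applying this inequality $J$ times proves (6.3).

By Lemma 6.2, the ratio of the endpoints of the interval is at most $(1+\delta)^2\tilde\kappa/(1-2\delta)\le(1+6\delta)\tilde\kappa$. By Lemma 6.1 and (2.3), a round uses at most

$$(1+6\delta)\,\omega(\tilde\kappa)\Big(\frac s\delta+7+4r\Big)\log L+O(r)\le(1+O(\delta))\,\omega(\tilde\kappa)\frac s\delta\log L$$

products. There are at most $J+\bar t\le(1+\delta)J$ rounds, which gives the count. ∎

Next we check that the difference quotients may be treated as exact products.

**LEMMA 6.4**

Suppose that $\bar Q_l$ are self-adjoint operators on $Y$ with $|D_l(y)-\bar Q_ly|\le\beta$ for all unit $y\in Y$. If (3.7) is used $j$ times, then all the products returned are exact products with self-adjoint operators $Q_l$ satisfying $\|Q_l-\bar Q_l\|\le3j\beta$.

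*Proof:* Fix $l$. Let $g_i$ be the image of $y_i$ stored by (3.7). Let $n_i$ be the component of $D_l(y_i)-\bar Q_ly_i$ orthogonal to $y_1,\dots,y_{i-1}$, so that $|n_i|\le\beta$. Formula (3.7) and the symmetry of $\bar Q_l$ give

$$g_i-\bar Q_ly_i=n_i+\sum_{i'<i}\langle n_{i'},y_i\rangle y_{i'} .$$

The self-adjoint operator

$$Ey=\sum_{i\le j}\big(\langle y_i,y\rangle n_i+\langle n_i,y\rangle y_i-\langle n_i,y_i\rangle\langle y_i,y\rangle y_i\big)$$

takes these values at the $y_i$, and $\|E\|\le3j\beta$. Put $Q_l=\bar Q_l+E$. ∎

These operators depend on the course of the computation. This is harmless: the solver sees them only through products, so its computation is also a valid computation for the fixed operators $Q_l$.

We return to problem (2.1). Assume (A1)–(A3), and let $\kappa$ and $K$ satisfy (2.2). We require the following of $\Gamma$, with $\Pi$ formed for the index set $\hat I$.

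(B1) On the ball $U=\{x:|x-\hat x|\le1/\Gamma\}$ the $F_i$ are twice continuously differentiable, $|F_i'|\le\Gamma$ and $\|F_i''\|\le\Gamma$. Feasible points of $U$ satisfy $f_0(x)-\hat f\ge|x-\hat x|^2/\Gamma$.

(B2) $a_i(\hat x)\ge1/\Gamma$ for $i\notin\hat I$. Some $v$ with $|v|\le1$ has $\langle F_i'(\hat x),v\rangle\le-1/\Gamma$ for $i\in\hat I\cap I_c$.

(B3) The nonzero singular values of $\hat G$ and $\Pi\hat G$ are at least $1/\Gamma$. Also $\kappa\le\Gamma$, and $|\nu|\le\Gamma$ on $K$.

Every sufficiently large $\Gamma$ satisfies these conditions, and none of them refers to the dimension. Define

$$\varpi(t)=t+\max_i\sup_{|x-\hat x|\le t}\|F_i''(x)-F_i''(\hat x)\|\qquad(0\le t\le1/\Gamma),$$

and $\varpi(t)=\infty$ for larger $t$. Write $e_k=|x^k-\hat x|$ and $\Delta_k=f_0(x^k)-\hat f$.

**LEMMA 6.5**

There is an absolute constant $c_1$ with the following property. Assume (A1)–(A3) and (B1)–(B3), and suppose that $\xi_k:=\varpi(\Gamma^{c_1}e_k)\le\Gamma^{-c_1}$. Then $x^{k+1}$ is feasible,

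(6.5) $$e_{k+1}\le(\Gamma\Delta_{k+1})^{1/2}\le\Gamma^{c_1}(\eta+\xi_k)\,e_k,$$

and iteration $k$ uses at most $(1+O(\delta))\,\omega(\kappa)\,\ell$ evaluations.

*Proof:* Drop the index $k$. Write $O^*(t)$ for a quantity of norm at most $\Gamma^{O(1)}t$. The finitely many exponents that occur below do not depend on $c_1$, which is chosen last and large in comparison with them. Note that $e\le\xi$.

We use the perturbation theorems of Weyl and Wedin [Stewart and Sun 1990] in the following form. Let the nonzero singular values of $\hat A$ be at least $2\tau$, and let $\|A-\hat A\|\le\beta\le\tau/2$. Then $A_\tau$ has the rank of $\hat A$. Moreover, the orthogonal projectors onto the kernels of $A_\tau$ and $\hat A$ differ by $O(\beta/\tau)$, and the same holds for the adjoints.

A) *The map $\Psi$.* By (B1) and (B2), $I=\hat I$. Inserting a normalized element of $\Lambda$ into (3.1) gives $\theta(x)=O^*(e)$.

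We have $\ker\Pi\hat G=T$. Indeed, if $\hat Gd=\sigma\chi$, then pairing with $\lambda\in\Lambda$ gives $\sigma=0$. Let $\hat P$ be the orthogonal projector onto $T$.

Take any $y$ with $\rho=|y-\hat x|=O^*(e)$. Since $\Pi F_I(\hat x)=\Pi(\hat f\chi)=0$, we have $\Pi F_I(y)=\Pi G(y)(y-\hat x)+O^*(\rho^2)$. Hence, up to $O^*(\rho^2)$, the vector $\Psi(y)-\hat x$ is the projection of $y-\hat x$ onto $\ker(\Pi G(y))_\tau$. By the perturbation theorems and Taylor's formula,

(6.6) $$\Psi(y)-\hat x=\hat P(y-\hat x)+O^*(\rho^2),\qquad F_i(\Psi(y))=F_i(\hat x)+O^*(\rho^2)\quad(i\in\hat I).$$

B) *The map $R$.* For such $y$, (B2) shows that $4\Gamma f^+(y)v$ satisfies (3.4). Thus $|R(y)-y|\le4\Gamma f^+(y)$, and

$$f(R(y))\le-f^+(y)+8\Gamma^3f^+(y)^2\le0 .$$

Apply this at $\Psi(y)$. The indices outside $\hat I$ remain inactive, so (6.6) shows that $R(\Psi(y))$ is a feasible point of $U$ with

(6.7) $$f_0(R(\Psi(y)))\le\hat f+O^*(\rho^2).$$

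C) *The tangential equations.* Let $\hat P_Z$ and $P_Z$ be the orthogonal projectors onto $Z$ and $\operatorname{span}\{u_l\}$. As $\tilde x-\hat x=O^*(e)$, both $P_Y-\hat P$ and $P_Z-\hat P_Z$ are $O^*(e)$. Also $r=\dim Z\ge1$.

Put $\bar Q_l=P_YH(u_l)|_Y$. All points used in (3.5) are within $O^*(e)$ of $\hat x$, so $D_l(y)=\bar Q_ly+O^*(\xi)$. The solver makes at most $\Gamma^{O(1)}$ products. By Lemma 6.4, they are exact products with self-adjoint operators $Q_l=\bar Q_l+O^*(\xi)$.

The first inequality of (6.1) follows from $\sum_l|\bar Q_ly|^2\le s\Gamma^2|y|^2$ and $s\le\Gamma$. For the others take

$$\tilde K=\{(1+\delta)(\langle u_l,\nu\rangle)_{l\le r}:\ \nu\in K\}.$$

For unit $y\in Y$ we have $|\hat Py|=1+O^*(e)$ and

$$\max_{\tilde\nu\in\tilde K}\langle y,Q(\tilde\nu)y\rangle=(1+\delta)\max_{\nu\in K}\langle\hat Py,H(\nu)\hat Py\rangle+O^*(\xi).$$

Since $\delta\ge1/\Gamma$, (2.2) gives (6.1) with $\tilde\kappa=(1+2\delta)\kappa$.

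Put $d^*=P_Y(\hat x-\tilde x)$. By (6.6), $\hat x-\tilde x=d^*+O^*(e^2)$. Taylor's formula gives

$$\hat G^*u_l=G(\tilde x)^*u_l+H(u_l)(\hat x-\tilde x)+O^*(\xi e).$$

On the other hand, $\hat P\hat G^*=0$ and $\hat G^*\hat P_Z=0$, so

$$P_Y\hat G^*u_l=(P_Y-\hat P)\,\hat G^*\,(P_Z-\hat P_Z)u_l=O^*(e^2).$$

Applying $P_Y$ to the Taylor expansion, we obtain (6.2) with $\zeta=O^*(\xi e)$.

D) *Conclusion.* By Lemma 6.3, $\tilde x+d-\hat x=O^*((\eta+\xi)e)$. By (6.7), the trial point $z^k$ is feasible and has objective value at most $\hat f+O^*((\eta+\xi)^2e^2)$. By Step 4 the same is true of $x^{k+1}$.

Both $z^k$ and $\bar x^k$ lie in $U$, the latter because $|p|^2\le2\theta=O^*(e)$. So (B1) gives (6.5).

By (5.1) and (3.2), Step 2 accepts every $\alpha\le1/(4\Gamma)$ and hence uses $O(\log\Gamma)$ evaluations. Apart from these and the products, the iteration uses $O(1)$ evaluations. Lemma 6.3 and (2.3) complete the count. ∎

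The main result follows.

**THEOREM 6.6**

There is an absolute constant $c$ for which the following holds. Let (A1)–(A3) hold at $\hat x$, and let $\kappa$ be a condition number there. Let $\delta\le1/c$, and let $\Gamma$ satisfy (B1)–(B3). Suppose that the algorithm does not stop and that

(6.8) $$\varpi(\Gamma^ce_{k_0})\le\Gamma^{-c}\quad\text{for some }k_0,$$

as is the case whenever $\hat x$ is an accumulation point.

(i) The iterates are feasible for $k>k_0$ and converge to $\hat x$. Each iteration $k\ge k_0$ uses at most $(1+O(\delta))\omega(\kappa)\ell$ evaluations, and for almost all $k$

(6.9) $$f_0(x^{k+1})-f_0(\hat x)\le\exp\big(-2(1-\delta)\ell\big)\,[f_0(x^k)-f_0(\hat x)] .$$

(ii) For every $\varepsilon\in(0,1)$, a feasible iterate with $|x^k-\hat x|\le\varepsilon$ and $f_0(x^k)-f_0(\hat x)\le\varepsilon^2$ is obtained from $x^{k_0}$ within

(6.10) $$(1+O(\delta))\,\omega(\kappa)\log\frac1\varepsilon+C$$

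evaluations, where $C$ depends only on $\delta$, $\Gamma$ and $\varpi$.

(iii) Suppose in addition that $\|F_i''(x)-F_i''(\hat x)\|\le\Gamma|x-\hat x|$ on $U$. Then (6.8) holds as soon as $e_{k_0}\le\Gamma^{-2c-2}$, and

$$C=O(\sqrt\kappa\,\ell\log\ell),\qquad\text{where }\ \ell=O(s^2\delta^{-3}\log^3\Gamma).$$

*Proof:* Take $c=\max\{8,2c_1+4\}$. From (3.3), $\delta\ell\ge\delta^{-1}\log\Gamma\ge c\log\Gamma$, so

(6.11) $$8\Gamma^{c_1}\le\exp(\delta\ell).$$

By (6.8), (6.11) and Lemma 6.5, $e_{k+1}\le\frac12e_k$ for $k=k_0$. By induction the lemma applies, and this inequality holds, for every $k\ge k_0$. This gives feasibility, convergence and the cost of an iteration.

The numbers $\xi_k$ decrease to zero. Let $k_1\ge k_0$ be the first index with $\xi_{k_1}\le\eta$. Then $k_1-k_0$ is bounded in terms of $\delta$, $\Gamma$ and $\varpi$. For $k\ge k_1$, (6.5) and (6.11) give

(6.12) $$e_{k+1}\le(\Gamma\Delta_{k+1})^{1/2}\le\exp(-(1-\delta)\ell)\,e_k .$$

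Since $e_k^2\le\Gamma\Delta_k$ for $k>k_0$, this proves (6.9).

By (6.12), at most $1+\log(1/\varepsilon)/((1-\delta)\ell)$ iterations after $k_1$ give the accuracy required in (ii). Multiplying by the cost of an iteration yields (6.10) with $C=O(\sqrt\kappa\,\ell\,(k_1-k_0+1))$.

Under the hypothesis of (iii), $\varpi(t)\le\Gamma^2t$ for $t\le1/\Gamma$, which gives the first assertion. Put $D=2\Gamma^{2c_1+2}$. For $k_0\le k<k_1$ we have $\eta<\xi_k\le\Gamma^{c_1+2}e_k$, so (6.5) gives $De_{k+1}\le(De_k)^2$. Also $De_{k_0}\le\frac12$, because (6.8) implies $e_{k_0}\le\Gamma^{-2c}$. Thus

$$\eta<De_k\le2^{-2^{k-k_0}}\qquad(k_0\le k<k_1),$$

and $k_1-k_0=O(\log\ell)$. ∎

In particular, the theorem covers the problems of [Kiwiel 1981, Theorem 6.4].

**COROLLARY 6.7**

Let $X=R^N$, and let the $F_i$ be convex and twice continuously differentiable, with $f<0$ somewhere. Suppose that the solution $\hat x$ is unique, that $\{x^k\}$ is bounded, and that for one $\lambda\in\Lambda$ the eigenvalues of $H(\lambda)$ lie in $[m^0,M]$ with $m^0>0$. Then, for $\delta\le1/c$ and $\Gamma$ satisfying (B1)–(B3), conclusions (i) and (ii) hold with $\kappa=\max\{2,M/m^0\}$, whether or not $x^0$ is feasible.

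*Proof:* Convexity and Slater's condition give (A2) and show that every stationary point is a solution. By Theorem 5.1, $\hat x$ is an accumulation point. For feasible $x$,

$$f_0(x)-\hat f\ge\sum_i\lambda_i\,(F_i(x)-F_i(\hat x)),$$

so positive definiteness gives (A3). Take $K=\{\lambda/m^0\}$. ∎

Here boundedness of $\{x^k\}$ follows from the compact level set assumed in [Kiwiel 1981, (6.1)], by the monotonicity noted in para. 4.

For Lipschitz continuous Hessians, no knowledge of the constants is needed.

**COROLLARY 6.8**

At iteration $k$ use $\Gamma_k=\max\{8,s,\log\log(3+1/\theta_k)\}$ and $\delta_k=1/\Gamma_k$. Suppose that the sequence has an accumulation point $\hat x$ satisfying (A1)–(A3), and that the $F_i''$ are Lipschitz continuous near $\hat x$. Then $x^k\to\hat x$. For every condition number $\kappa$ at $\hat x$, distance $\varepsilon$ is reached within $(1+o(1))\,\omega(\kappa)\log(1/\varepsilon)$ evaluations as $\varepsilon\to0$.

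*Proof:* We first prove an error bound of the kind found in [Anitescu 2000]: for some constant $C'$,

(6.13) $$|x-\hat x|^2\le C'\theta(x)\quad\text{near }\hat x .$$

Suppose instead that $x_j\to\hat x$ and $\theta(x_j)=o(t_j^2)$, where $t_j=|x_j-\hat x|>0$. Let $\lambda^j$ solve (3.1) at $x_j$. We may assume that $\lambda^j\to\bar\lambda$. The limit is supported on $\hat I$ and satisfies $\sum\bar\lambda_iF_i'(\hat x)=0$.

Let $\sigma_j$ and $\bar\sigma$ be the total weights of $\lambda^j$ and $\bar\lambda$ on $I_0$. By (A2), $\bar\sigma>0$. As $\theta(x_j)\ge\sigma_jf^+(x_j)$, the violation at $x_j$ is $o(t_j^2)$. Hence, by (A2) and (A3), $g_j:=f_0(x_j)-\hat f\ge\frac\mu4t_j^2$ for large $j$.

Define

$$\mathcal L(x,\lambda)=\sum_{i\in I_0}\lambda_i(F_i(x)-\hat f)+\sum_{i\in I_c}\lambda_iF_i(x).$$

We have $\sum_i\lambda_i^ja_i(x_j)=o(t_j^2)$, and $\bar\lambda\le2\lambda^j$ for large $j$. Therefore

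$$\mathcal L(x_j,\lambda^j)=\sigma_jg_j+o(t_j^2),\qquad\mathcal L(x_j,\bar\lambda)=\bar\sigma g_j+o(t_j^2),$$

$$\mathcal L(\hat x,\lambda^j)=o(t_j^2),\qquad\mathcal L(\hat x,\bar\lambda)=0 .$$

The Hessian of $\mathcal L(\cdot,\lambda^j-\bar\lambda)$ tends to zero uniformly near $\hat x$. Its Taylor expansion gives

$$\langle\mathcal L'(\hat x,\lambda^j),x_j-\hat x\rangle=(\sigma_j-\bar\sigma)g_j+o(t_j^2).$$

Also $|\mathcal L'(x_j,\lambda^j)|=o(t_j)$. The trapezoidal rule for $\mathcal L(\cdot,\lambda^j)$ on the segment $[\hat x,x_j]$ now yields $\sigma_jg_j=\frac12(\sigma_j-\bar\sigma)g_j+o(t_j^2)$. Thus $g_j=o(t_j^2)$, a contradiction. This proves (6.13).

If $x^k$ is close enough to $\hat x$, then $\theta_k$ is small. So $\delta_k\le1/c$, and $\Gamma_k$ satisfies (B1)–(B3) and exceeds the Lipschitz constants of the Hessians. The number $\ell_k$ given by (3.3) is $o(\log(1/\theta_k))$. By (6.13),

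$$\xi_k\le\Gamma_k^{c_1+2}(C'\theta_k)^{1/2}\le\exp(-\ell_k).$$

Lemma 6.5 therefore gives (6.12) with $\delta_k$ and $\ell_k$. It follows that $x^k\to\hat x$ and $\delta_k\to0$, and that iteration $k$ costs at most $(1+o(1))\,\omega(\kappa)\log(e_k/e_{k+1})$.

Let $k$ be the last index with $e_k>\varepsilon$. By summation, the iterations before $k$ cost at most $(1+o(1))\omega(\kappa)\log(1/\varepsilon)$. Iteration $k$ itself costs $o(\log(1/\varepsilon))$, because $\theta_k\ge\varepsilon^2/C'$. ∎

*Remark 6.9:* The coefficient $\omega(\kappa)$ is sharp. By [Nesterov 2004, Theorem 2.1.13 and its proof], there is a quadratic on the space of square-summable sequences, with Hessian spectrum in $[1,\kappa]$, having the following property. If each point generated by a method lies in $x^0$ plus the span of the gradients already observed, then after $j$ evaluations its distance from the minimizer is at least $\exp(-j/\omega(\kappa))\,|x^0-\hat x|$.

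Adding the constraint $f\equiv-1$ gives a problem satisfying (A1)–(A3) with condition number $\kappa$. By scaling, $x^0$ may be placed as close to $\hat x$ as we wish. Every such method, ours included, then needs at least $\omega(\kappa)\log(|x^0-\hat x|/\varepsilon)$ evaluations. Thus, for these methods and to leading order, the nonconvex minimax problems of Corollary 6.8 have the same worst-case local evaluation cost as strongly convex quadratics.
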